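\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\im}{\operatorname{im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\title{Cumulant Tensors in Component Analysis: from Partitions to Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned Independent Component Analysis (PICA) asks to recover a mixing matrix when the sources split into independent groups. Garrote-L\'opez and Stephenson showed that a generic cumulant tensor of order $r\ge3$ identifies this matrix up to block orthogonal transformations, under a rank condition on its blocks. We extend their theorem, with no rank condition, to sources whose independence is given by an arbitrary graph. If non-adjacent vertices have at most $\nu$ common neighbors, then every order $r\ge 2\nu+3$ suffices, and this bound is optimal. Partitions are the case $\nu=0$, where we prove that pairwise mean independence of the groups is already enough. We also settle the conjecture of these authors on forests.
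\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) separates hidden signals from linear mixtures of them. One observes
$$\yy=A\sss,$$
where $A\in\RR^{d\times d}$ is invertible and the source vector $\sss$ is \emph{white}, meaning that it has mean zero and identity covariance. The covariance of $\yy$ determines $A$ up to an orthogonal factor. By Comon's theorem \cite{Comon}, this factor is a signed permutation when the sources are independent and at most one is Gaussian. Cardoso \cite{Cardoso} and Theis \cite{Theis} studied the variant in which only groups of sources are independent.

Mesters and Zwiernik \cite{MZ} replaced independence by the requirement that one cumulant tensor $T=\kappa_r(\sss)$ lies in a prescribed linear space $\cV$. The remaining ambiguity in $A$ is then the set
$$\cG_T(\cV)=\{Q\in O(d)\mid Q\bullet T\in\cV\}.$$
Garrote-L\'opez and Stephenson \cite{GS} applied this approach to Partitioned Independent Component Analysis (PICA), where $\cV$ consists of block diagonal tensors. They proved that, for generic $T$ and $r\geq 3$, a matrix in $\cG_T(\cV)$ whose blocks all have full rank or vanish is block orthogonal \cite[Theorem 4.2]{GS}. Their main identifiability result \cite[Theorem 4.3]{GS} is derived from this. They also viewed a partition as a disjoint union of complete graphs, defined a space $\cV_G$ for every graph $G$, and conjectured a description of $\cG_T(\cV_G)$ for forests.

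For block diagonal tensors, the rank condition can be removed by Harrison's uniqueness theorem for direct sum decompositions of forms \cite{Harrison,HLYZ}, so we do not count that step as new. The closest later work is by Ribot, Seigal and Zwiernik \cite{RSZ1,RSZ2}, who showed that pairwise mean independence gives generic identifiability when all groups have size one. Dependent sources also appear in structural equation models \cite{TDE,MRSZ}, where the mixing matrix is constrained, and in tree-dependent component analysis \cite{BJ}, where the graph encodes conditional independence.

This article has two goals. The first is to extend the PICA theorem to all graphs. Let $\nu(G)$ be the largest number of common neighbors of two distinct non-adjacent vertices, with $\nu(G)=0$ for complete graphs. Then $\nu(G)=0$ exactly when $G$ comes from a partition. Our main result, Theorem \ref{thm:main}, determines $\cG_T(\cV_G)$ for generic $T$ whenever
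$$r\ge 2\nu(G)+3.$$
Proposition \ref{prop:sharp} shows that no smaller order works for all graphs with a given $\nu\geq1$. Individual graphs may need much less: order four suffices for almost all graphs (Proposition \ref{prop:random}), and Theorem \ref{thm:forest} gives the exact answer for forests. The second goal is to weaken independence within the partitioned model. Theorem \ref{thm:mean} requires only pairwise mean independence of the groups. It contains both \cite[Theorem 4.2]{GS} and the generic uniqueness results \cite[Theorem 1.1]{RSZ1} and \cite[Theorem 1.4]{RSZ2}.

Section \ref{sec:cum} describes the spaces of cumulant tensors, and Section \ref{sec:crit} gives a criterion for identifiability. Section \ref{sec:main} proves the two extensions, and Section \ref{sec:low} treats low orders. Section \ref{sec:stat} returns to the mixing matrix.

\section{Cumulant Tensors and Zero Patterns}\label{sec:cum}

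In this section we fix notation and describe the ambiguities that no zero pattern of our type can remove.

\subsection{Symmetric tensors}
Throughout, $r\ge3$. We regard $T\in S^r(\RR^d)$ as a symmetric multilinear form and write multi-indices as monomials, as in $T_{a^ib^{r-i}}$. The \emph{support} of a multi-index is the set of indices in it. If $Q$ has rows $q_1,\dots,q_d$, then
$$(Q\bullet T)_{i_1\dots i_r}=T(q_{i_1},\dots,q_{i_r}).$$
Cumulants satisfy $\kappa_r(Q\sss)=Q\bullet\kappa_r(\sss)$. For $I\subseteq[d]$, we write $\RR^I$ for the coordinate subspace and $T_I$ for the restriction of $T$ to it. A property holds for \emph{generic} $T\in\cV$ if it holds outside a proper algebraic subset of $\cV$.

\subsection{Partitions and mean independence}
Let $\II=I_1\sqcup\dots\sqcup I_m$ be a partition of $[d]$ with $|I_i|=k_i$. As in \cite{GS}, $\cV_\II$ is the space of tensors whose non-zero entries each have support inside one block. The group $\cP_mO(k_1,\dots,k_m)$ consists of the orthogonal matrices that permute the subspaces $\RR^{I_i}$. We also consider the space
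$$\cM_\II=\{T\in S^r(\RR^d)\mid T_{ab_2\dots b_r}=0\text{ whenever }b_2,\dots,b_r\in I_j\text{ and }a\notin I_j\text{ for some }j\},$$
which contains $\cV_\II$. The blocks of a centered vector $\sss$ are \emph{pairwise mean independent} if $\EE(\sss_{I_i}\mid\sss_{I_j})=0$ for $i\ne j$. In that case $\kappa_r(\sss)\in\cM_\II$, because every term in the moment expansion of $\kappa_r(\sss)_{ab_2\dots b_r}$ has a vanishing factor, namely the one containing $s_a$.

\subsection{Graphs}
Let $G$ be a graph on $[d]$. We say that $\sss$ has \emph{independence induced by $G$} if $\sss_I$ and $\sss_J$ are independent for all disjoint sets $I,J$ with no edge between them. This is the marginal independence model of \cite{DR}. It implies that $\kappa_r(\sss)$ lies in the space
$$\cV_G=\{T\in S^r(\RR^d)\mid T_w=0\text{ if the support of }w\text{ induces a disconnected subgraph}\}$$
introduced in \cite{GS}.

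We write $G[I]$ for an induced subgraph, and $N[a]$ for the set consisting of $a$ and its neighbors. Vertices $a,b$ are \emph{twins} if $N[a]=N[b]$. Let $\cP_GO$ be the group generated by the permutation matrices of automorphisms of $G$ and the orthogonal transformations within each twin class. If $G$ is the disjoint union of complete graphs on $I_1,\dots,I_m$, then $\cV_G=\cV_\II$ and $\cP_GO=\cP_mO(k_1,\dots,k_m)$. If no two distinct vertices are twins, then $\cP_GO$ is the finite group of signed automorphisms.

Let $\cC_G$ be the union of the subspaces $\RR^K$ over all cliques $K$ of $G$.

\begin{lem}\label{lem:group}
The group $\cP_GO$ preserves $\cV_G$ and $\cC_G$. Conversely, if $Q\in O(d)$ and $Q^T\cC_G\subseteq\cC_G$, then $Q\in\cP_GO$.
\end{lem}
\begin{proof}
Whether a set of vertices is connected, or is a clique, depends only on the twin classes that it meets. This gives the first claim.

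For the second, the descending chain of algebraic sets $(Q^T)^k\cC_G$ stabilizes, so $Q\cC_G=\cC_G$. Hence $Q$ permutes the irreducible components $\RR^K$, where $K$ runs over the maximal cliques. It therefore permutes the joint eigenspaces of the orthogonal projections onto these components. Two vertices are twins exactly when they lie in the same maximal cliques, so these eigenspaces are the coordinate subspaces of the twin classes. The resulting permutation of the classes preserves their sizes. It also preserves adjacency, since two classes are adjacent exactly when they lie in a common maximal clique. Thus it is induced by an automorphism of $G$.
\end{proof}

\begin{defn}
A graph $G$ is \emph{$r$-identifiable} if $\cG_T(\cV_G)=\cP_GO$ for generic $T\in\cV_G\subseteq S^r(\RR^d)$.
\end{defn}

\section{An Algebraic Criterion for Identifiability}\label{sec:crit}

In this section we reduce identifiability to a property of a single tensor of our choice. The starting point is that a second representation of a generic tensor must lie in the tangent space determined by the first. This is Terracini's argument, as used for tensor rank by Chiantini and Ottaviani \cite{CO}.

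Let $\pi$ be the projection onto the entries with disconnected support, so that $\ker\pi=\cV_G$. Note that $\pi(u^{\otimes r})=0$ if and only if $u\in\cC_G$. For a skew-symmetric matrix $X$, put
$$(X\cdot T)_{i_1\dots i_r}=\frac{d}{dt}\Big|_{t=0}(e^{tX}\bullet T)_{i_1\dots i_r}=\sum_{p=1}^r\sum_{c=1}^dX_{i_pc}T_{i_1\dots i_{p-1}c\,i_{p+1}\dots i_r}.$$
Let $\mm_G$ be the space of skew-symmetric matrices with $X_{ab}=0$ for all twins $a,b$. Define a linear map on $\mm_G$ by $L_T(X)=\pi(X\cdot T)$. Given a non-edge $ab$, we abbreviate $z_i=z_{a^ib^{r-i}}$ for $0<i<r$. If $z=L_T(X)$, then
\begin{equation}\label{eq:pair}
z_i=i\sum_cX_{ac}T_{ca^{i-1}b^{r-i}}+(r-i)\sum_cX_{bc}T_{ca^ib^{r-i-1}}.
\end{equation}

\begin{lem}\label{lem:tangent}
For generic $T\in\cV_G$, every $Q\in\cG_T(\cV_G)$ satisfies $\pi(Q^T\bullet\cV_G)\subseteq\im L_T$.
\end{lem}
\begin{proof}
We work over $\CC$. Let $\mathcal X$ be the Zariski closure of the image of the action map $SO(d,\CC)\times\cV_G\to S^r(\CC^d)$. By generic smoothness, the differential of this map is onto the Zariski tangent space of $\mathcal X$ on a dense open set. By equivariance, this holds at $(\mathrm{Id},T)$ for generic $T$. The tangent space at such a $T$ is therefore $\cV_G+\mathfrak{so}(d)\cdot T$, which equals $\cV_G+\mm_G\cdot T$ by Lemma \ref{lem:group}.

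Changing the sign of a coordinate preserves $\cV_G$, so $\mathcal X$ contains the linear space $Q^T\bullet\cV_G$ for every $Q\in O(d)$. If $Q\in\cG_T(\cV_G)$, this space passes through $T$ and hence lies in the tangent space. Now apply $\pi$ and take real parts.
\end{proof}

We say that $Q$ \emph{matches components} if there is a permutation $J\mapsto I$ of the connected components of $G$ such that the rows $q_j$, $j\in J$, span $\RR^I$. For a component $I$ we have $(X\cdot T)_I=X_{II}\cdot T_I$. So for such $Q$ the inclusion in Lemma \ref{lem:tangent} restricts to
\begin{equation}\label{eq:local}
\pi(Q_{JI}^T\bullet\cV_{G[J]})\subseteq\im L_{T_I},
\end{equation}
where $\pi$ and $L$ now refer to $G[I]$.

Let $\cZ_G$ be the closure of the cone $\{\pi(u^{\otimes r})\mid u\in\CC^d\}$. This cone is constructible, so its Zariski and Euclidean closures agree. For each non-edge, the points of $\cZ_G$ satisfy
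\begin{equation}\label{eq:curve}
z_i^{r-2}=z_1^{r-1-i}z_{r-1}^{i-1}.
\end{equation}
For a linear map $L:\mm_G\to\im\pi$, define the projective set
$$\Xi(L)=\{[X]\in\mathbb P(\mm_G\otimes\CC)\mid L(X)\in\cZ_G\}.$$
Fiber dimension is upper semicontinuous in projective families. Hence emptiness and finiteness of $\Xi(L)$ are Zariski open conditions on $L$.

\begin{lem}\label{lem:crit}
Suppose that $\Xi(L_T)=\emptyset$ for one $T\in\cV_G$. Then, for generic $T\in\cV_G$, every $u\in\RR^d$ with $\pi(u^{\otimes r})\in\im L_T$ lies in $\cC_G$. Moreover, $G$ is $r$-identifiable.
\end{lem}
\begin{proof}
The set $\Xi(L_T)$ is empty for generic $T$. Thus $\pi(u^{\otimes r})=L_T(X)$ forces $X=0$, and so $u\in\cC_G$. If $Q\in\cG_T(\cV_G)$, this applies to every $u\in Q^T\cC_G$ by Lemma \ref{lem:tangent}. Lemma \ref{lem:group} finishes the proof.
\end{proof}

\section{Beyond Block Diagonal Tensors}\label{sec:main}

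In this section we prove the two extensions of the PICA theorem. We begin with partitions.

\subsection{Mean independent blocks}

\begin{thm}\label{thm:mean}
Let $r\ge3$ and let $\cV$ be any linear space with $\cV_\II\subseteq\cV\subseteq\cM_\II$. For generic $T\in\cV$,
$$\cG_T(\cM_\II)=\cP_mO(k_1,\dots,k_m).$$
\end{thm}

The proof degenerates to a diagonal tensor. Its first step extends from lines to subspaces the description of eigenvectors in \cite{Robeva} and the disjoint support argument in \cite[Lemma 3.3]{RSZ2}.

\begin{proof}
A \emph{splitting} of $T$ is a tuple $(U_1,\dots,U_m)$ of subspaces of $\CC^d$, pairwise orthogonal for the standard bilinear form, such that $\dim U_i=k_i$ and $T(\,\cdot\,,u,\dots,u)\in U_i$ for all $u\in U_i$. It is \emph{standard} if it is a reordering of $(\CC^{I_1},\dots,\CC^{I_m})$. An orthogonal matrix lies in $\cG_T(\cM_\II)$ exactly when the spans of its blocks of rows form a splitting. It lies in $\cP_mO(k_1,\dots,k_m)$ exactly when this splitting is standard.

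The complex tensors in $\cM_\II$ that have a non-standard splitting form a constructible set. It suffices to show that its closure does not contain $\cV_\II$, so suppose that it does. Let $D$ be diagonal with entries $\lambda_a=2^{-a(r-2)}$. Let $E_{ab^{r-1}}=1$ for distinct $a,b$ in the same block, with all other entries of $E$ zero. Then there are complex tensors
$$T_n=D+E/n+o(1/n)\in\cM_\II$$
with non-standard splittings $U^{(n)}$. Grassmannians are compact, so along a subsequence $U^{(n)}$ converges to a splitting $U$ of $D$.

\emph{Step 1: each $U_i$ is a coordinate subspace.} In the coordinates $x_a=2^{-a}u_a$, the map $u\mapsto D(\,\cdot\,,u,\dots,u)$ is the coordinatewise $(r-1)$-st power, and the bilinear form is $\sum_a4^ax_ax'_a$. By polarization, $U_i$ is closed under coordinatewise products of $r-1$ vectors. Take its basis in reduced echelon form. For distinct basis vectors $v,v'$, both $v^{r-1}-v$ and $v^{r-2}v'$ lie in $U_i$ and vanish at all pivots, so they are zero. The first identity also holds when $\dim U_i=1$. Thus the basis vectors of $U_i$ have disjoint supports, and their non-zero entries have modulus one.

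Basis vectors of different subspaces also have disjoint supports. Otherwise the last non-zero term in their inner product would exceed the sum of the moduli of the other terms. We have found $d$ non-zero vectors with disjoint supports, so each support is a singleton. Hence $U_i=\CC^{J_i}$ for a partition $\mathbf J=J_1\sqcup\dots\sqcup J_m$.

\emph{Step 2: first order expansion.} We return to the original coordinates. For large $n$, the space $U_i^{(n)}$ has a basis
$$u^{(b)}=e_b+\sum_{a\notin J_i}X_{ab}e_a,\qquad b\in J_i,$$
where $X=X(n)\to0$. Fix $b\in J_i$ and $a\notin J_i$. Orthogonality gives
\begin{equation}\label{eq:orth}
X_{ab}+X_{ba}=O(\|X\|^2).
\end{equation}
The vector $g=T_n(\,\cdot\,,u^{(b)},\dots,u^{(b)})$ lies in $U_i^{(n)}$ and tends to $\lambda_be_b$. Therefore
$$g_a=\sum_{c\in J_i}X_{ac}g_c=\lambda_bX_{ab}+o(\|X\|).$$
On the other hand, the entries $(T_n)_{acb^{r-2}}$ tend to zero, so expanding $g_a$ gives $(T_n)_{ab^{r-1}}+o(\|X\|)$. Hence
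\begin{equation}\label{eq:first}
\lambda_bX_{ab}=(T_n)_{ab^{r-1}}+o(\|X\|).
\end{equation}

If $\mathbf J$ is a reordering of $\II$, the tensor entries in \eqref{eq:first} vanish because $T_n\in\cM_\II$. Then $X=0$ for large $n$, and $U^{(n)}$ is standard, a contradiction. Otherwise, as both partitions have $m$ blocks, some $a,b$ share a block of $\II$ and are separated by $\mathbf J$. Now \eqref{eq:first} gives $\|X\|=O(1/n)$ and $n(X_{ab}+X_{ba})\to\lambda_a^{-1}+\lambda_b^{-1}>0$. This contradicts \eqref{eq:orth}.
\end{proof}

\subsection{Arbitrary graphs}

\begin{thm}\label{thm:main}
Let $G$ be any graph and let $r\ge2\nu(G)+3$. For generic $T\in\cV_G$ and every $Q\in O(d)$, we have $Q\bullet T\in\cV_G$ if and only if $Q\in\cP_GO$.
\end{thm}

We postpone the proof to the end of this subsection. For $n\ge3$, let $K_n^-$ be the complete graph on $n$ vertices with one edge removed. The criterion of Section \ref{sec:crit} handles all other connected graphs.

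\begin{prop}\label{prop:key}
Let $G$ be connected and not of the form $K_n^-$. If $r\ge\max\{4,2\nu(G)+3\}$, then $\Xi(L_T)=\emptyset$ for some $T\in\cV_G$.
\end{prop}
\begin{proof}
Write $acb$ for an induced path on three vertices with middle vertex $c$. Assign to these paths weights $\tau(acb)=\tau(bca)$ that are distinct powers of $r^2$. For each non-edge $a<b$, list the common neighbors as $c_1,\dots,c_k$ and set
$$T_{c_ja^{2j}b^{r-1-2j}}=\tau(ac_jb),\qquad 1\le j\le k.$$
Both exponents are at least two, since $r\ge2k+3$. Set the diagonal entries of $T$ to one and all remaining entries to zero.

Suppose that $X\neq0$ and $z=L_T(X)\in\cZ_G$. For a non-edge $a<b$, formula \eqref{eq:pair} gives
\begin{gather*}
z_1=X_{ab},\qquad z_{r-1}=-X_{ab},\\
z_{2j}=(r-2j)\,\tau(ac_jb)X_{bc_j},\qquad z_{2j+1}=(2j+1)\,\tau(ac_jb)X_{ac_j},
\end{gather*}
and the other $z_i$ vanish. By \eqref{eq:curve}, all the $z_i$ have the same modulus, which we call $h(ab)$. So for every induced path $acb$, read in either direction,
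\begin{equation}\label{eq:h}
h(ab)=\ell\,\tau(acb)\,|X_{ac}|\quad\text{for some integer }1\le \ell<r.
\end{equation}
Write $z$ as the limit of $\pi(u^{\otimes r})$ along a sequence of vectors $u$. Comparing $z_1$ and $z_{r-1}$ shows that
\begin{equation}\label{eq:lim}
h(ab)>0\quad\Longrightarrow\quad |u_a|^r\to h(ab)\ \text{ and }\ |u_b|^r\to h(ab).
\end{equation}

Every edge whose endpoints are not twins lies in an induced path on three vertices. Since $X\ne0$, it follows that $h(ab)>0$ for some non-edge $ab$. These two vertices have a common neighbor, as otherwise $z_2=0$. Let $c$ be any common neighbor, so that $X_{ac}$ and $X_{bc}$ are non-zero. We claim that $N[c]=N[a]\cup\{b\}$. If not, some vertex $f\ne b$ lies in exactly one of $N[a]$ and $N[c]$. There are three cases.
\begin{enumerate}
\item Suppose $f\in N[c]\setminus N[a]$. Then $h(af)>0$ by \eqref{eq:h} for $acf$, and $h(af)=h(ab)$ by \eqref{eq:lim}. So $\tau(acf)/\tau(acb)$ lies between $1/r$ and $r$.
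\item Suppose $f\in N[a]\setminus N[c]$ and $f$ is not adjacent to $b$. Then $h(cf)>0$ by \eqref{eq:h} for $caf$. Both $|u_b|$ and $|u_f|$ have positive limits, so $h(bf)>0$. Now \eqref{eq:lim} gives $h(ab)=h(bf)=h(cf)$. So $\tau(caf)/\tau(acb)$ lies between $1/r$ and $r$.
\item Suppose $f\in N[a]\setminus N[c]$ and $f$ is adjacent to $b$. Compute $h(cf)/h(ab)$ from \eqref{eq:h} twice: with the paths $caf$ and $acb$, which share the edge $ac$, and with the paths $cbf$ and $bca$, which share the edge $bc$. This shows that $\tau(caf)/\tau(cbf)$ lies strictly between $r^{-2}$ and $r^2$.
\end{enumerate}
Each case contradicts the choice of weights, which proves the claim. By symmetry, $N[c]=N[b]\cup\{a\}$ as well.

Thus $a$ and $b$ have the same set $C$ of neighbors, and $N[c]=C\cup\{a,b\}$ for every $c\in C$. As $G$ is connected, it equals $K_{|C|+2}^-$, which was excluded.
\end{proof}

For the remaining graphs we count dimensions.

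\begin{lem}\label{lem:minus}
Let $G=K_n^-$ with missing edge $ab$, and let $r\ge2n-1$. Let $T\in\cV_G$ be generic. If $p,q$ are orthonormal and the restriction of $T$ to their span is diagonal in this basis, then $p,q$ are $e_a,e_b$ up to order and signs.
\end{lem}
\begin{proof}
If $p,q$ span $\RR^{\{a,b\}}$, apply Theorem \ref{thm:mean} to the generic diagonal tensor $T_{\{a,b\}}$.

For any other pair, the hypothesis imposes $r-1$ linear conditions on $T$, and we claim that they are independent on $\cV_G$. Identify symmetric tensors with polynomials. A dependence would give a non-zero form $\sum_{0<i<r}\alpha_i\langle p,x\rangle^i\langle q,x\rangle^{r-i}$ in the orthogonal complement of $\cV_G$. This form would involve only $x_a$ and $x_b$, and so would its factors $\langle p,x\rangle$ and $\langle q,x\rangle$. This proves the claim.

Orthonormal pairs form a manifold of dimension $2n-3<r-1$. Hence the tensors admitting a pair of the second kind form a semialgebraic set of positive codimension in $\cV_G$.
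\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One implication is Lemma \ref{lem:group}, and the case $\nu(G)=0$ follows from Theorem \ref{thm:mean}. So assume $r\ge5$, and let $Q\in\cG_T(\cV_G)$.

If $a,b$ lie in different components, then $z_2=0$ in \eqref{eq:pair} for every $X$. By Lemma \ref{lem:tangent}, every $u\in Q^T\cC_G$ therefore satisfies $u_a^2u_b^{r-2}=0$, so it is supported in one component. Apply this to the rows $q_j$, and to $q_i+q_j$ for each edge $ij$. It follows that the rows indexed by a component $J$ all lie in $\RR^I$ for one component $I$. Since $Q$ is invertible, it matches components.

Fix a matched pair $J,I$. If $G[I]$ is not of the form $K_n^-$, then Proposition \ref{prop:key}, Lemma \ref{lem:crit} and \eqref{eq:local} give $Q_{JI}^T\cC_{G[J]}\subseteq\cC_{G[I]}$.

Suppose that $G[I]=K_n^-$ with missing edge $ab$. Then $n-2\le\nu(G)$, so $r\ge2n-1$. The map $L_{T_I}$ goes from dimension $2n-3$ to dimension $r-1$, so it is not onto. By \eqref{eq:local}, $G[J]$ is not complete. Take a non-edge $ij$ of $G[J]$. Lemma \ref{lem:minus} shows that $q_i,q_j$ are $e_a,e_b$ up to order and signs. Each clique of $G[J]$ omits $i$ or $j$, so the span of its rows is orthogonal to $e_a$ or to $e_b$. Again $Q_{JI}^T\cC_{G[J]}\subseteq\cC_{G[I]}$.

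We conclude that $Q^T\cC_G\subseteq\cC_G$, and Lemma \ref{lem:group} gives $Q\in\cP_GO$.
\end{proof}

\subsection{Optimality of the order}
We have $\nu(K_n^-)=n-2$. The next result therefore shows that, for each $\nu\ge1$, the conclusion of Theorem \ref{thm:main} can fail at every order $3\le r\le2\nu+2$.

\begin{prop}\label{prop:sharp}
Suppose that $G$ has a component $K_n^-$ and $3\le r\le2n-2$. Then $\cG_T(\cV_G)\ne\cP_GO$ for all $T$ in a non-empty Euclidean open subset of $\cV_G$.
\end{prop}
\begin{proof}
Using the identity on the other components, we may assume $G=K_n^-$. Let $ab$ be the missing edge and let $c_1,\dots,c_{n-2}$ be the other vertices. Define $T^*$ by
$$T^*_{a^r}=1,\qquad T^*_{c_ja^{2j-1}b^{r-2j}}=1\quad\text{for }1\le j\le\lfloor (r-1)/2\rfloor,$$
with all other entries zero. There are enough vertices $c_j$ because $r\le2n-2$. In \eqref{eq:pair}, the variable $X_{bc_j}$ occurs exactly in $z_{2j-1}$, the variable $X_{ac_j}$ exactly in $z_{2j}$, and $X_{ab}$ exactly in $z_{r-1}$. Thus $L_{T^*}$ is onto.

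Let $P$ exchange $b$ and $c_1$. Then $P\bullet T^*\in\cV_G$, since $T^*$ has no non-zero entry with support $\{a,c_1\}$. For $T=P\bullet T^*$, the map $Q\mapsto\pi(Q\bullet T)$ on $O(n)$ vanishes at $P$ and is a submersion there. By the implicit function theorem, it has a zero near $P$ for every nearby $T\in\cV_G$. As $P$ does not preserve $\cC_G$, matrices near $P$ lie outside the closed group $\cP_GO$.
\end{proof}

\section{Cumulant Tensors of Low Order}\label{sec:low}

In this section we improve on the general bound for two classes of graphs, using entries with larger supports.

\subsection{Order four and higher}

\begin{lem}\label{lem:four}
Let $r\ge4$. Suppose that $T\in\cV_G$ has diagonal entries one, and that its entries with support of size two or three vanish. If $L_T(X)\in\cZ_G$, then $X_{ab}=0$ for every non-edge $ab$, and
\begin{equation}\label{eq:four}
\sum_cX_{ac}T_{ca^{r-3}bf}=0\quad\text{for every disconnected set of three vertices }a,b,f.
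\end{equation}
\end{lem}
\begin{proof}
Put $z=L_T(X)$. For a non-edge $ab$, formula \eqref{eq:pair} gives $z_1=X_{ab}=-z_{r-1}$ and $z_2=0$. So $X_{ab}=0$ by \eqref{eq:curve}.

A monomial $u^w$ with disconnected support satisfies $|u^w|\le|u_a|^{r-1}|u_b|$ for some non-edge $ab$. Indeed, choose $a$ in the support with $|u_a|$ largest, and choose $b$ in another component of the support. Passing to the limit gives $z=0$. The entry $z_{a^{r-2}bf}$ is $r-2$ times the sum in \eqref{eq:four}.
\end{proof}

\begin{prop}\label{prop:random}
Suppose that $\binom{|N[c]\setminus N[a]|}{2}\ge\deg a$ for every ordered pair $(a,c)$ of adjacent vertices that are not twins. Then $G$ is $r$-identifiable for all $r\ge4$. For fixed $0<p<1$, the random graph $G(d,p)$ has this property with probability tending to one as $d\to\infty$.
\end{prop}
\begin{proof}
Fix $a$. For each neighbor $c$ that is not a twin of $a$, choose a pair $\{b_c,f_c\}\subseteq N[c]\setminus N[a]$. By hypothesis, these pairs can be taken distinct. The corresponding equations \eqref{eq:four} form a square system in the remaining entries of row $a$ of $X$, with matrix $(T_{c'a^{r-3}b_cf_c})_{c,c'}$. Its entries are zeros or distinct free coordinates of $T$, and its diagonal entries are free. So its determinant is a non-zero polynomial.

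Choose $T$ as in Lemma \ref{lem:four} so that these determinants are non-zero for all $a$. Then $\Xi(L_T)=\emptyset$, and Lemma \ref{lem:crit} applies. In $G(d,p)$, the size of $N[c]\setminus N[a]$ for an edge $ac$ is binomial with parameters $d-2$ and $p(1-p)$. The last claim follows from Chernoff's inequality and a union bound.
\end{proof}

\subsection{Forests}

\begin{thm}\label{thm:forest}
A forest is $r$-identifiable if and only if $r\ge5$ or it has no component with exactly three vertices.
\end{thm}

Conjecture 4.2 of \cite{GS} predicts that $\cG_T(\cV_G)$ consists of the signed automorphisms when all components of the forest $G$ have at least three vertices. Such forests have no distinct twins. Hence the conjecture fails when $r\le4$ and some component has exactly three vertices, and it holds in all other cases.

Most of the work concerns $r=3$, which we assume in the next three lemmas. For a forest, let $D$ be the diagonal tensor of ones. Let $E_{abb}=-2$ for adjacent $a,b$, let $E_{acb}=1$ for each path $acb$, and let the other entries of $E$ vanish. The first lemma uses Harrison's center of a form \cite{Harrison}.

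\begin{lem}\label{lem:center}
Let $G$ be a forest and let $T\in\cV_G$ be generic. If a subspace $U\subseteq\RR^d$ satisfies $T(U,U^\perp,\cdot\,)=0$, then $U=\RR^I$ for a union $I$ of components.
\end{lem}
\begin{proof}
The orthogonal projection $P$ onto $U$ satisfies $T(Pe_a,e_b,e_b)=T(e_a,Pe_b,e_b)$ for all $a\neq b$. Regard these as linear equations on symmetric matrices $P$. Diagonal matrices that are constant on components are always solutions. It suffices to find one $T$ with no others.

Put $T=D+\varepsilon E$ and $P=\Delta+\varepsilon R$, where $\Delta$ is diagonal and $R$ has zero diagonal. Dividing the equations by $\varepsilon$ and setting $\varepsilon=0$ gives
$$R_{ab}=(\Delta_{bb}-\Delta_{aa})E_{abb}.$$
The left side is symmetric in $a,b$ and the right side is antisymmetric, so both vanish. Thus the dimension of the solution space at $\varepsilon=0$ is the number of components. It cannot be larger for small $\varepsilon\neq0$.
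\end{proof}

In the next two lemmas, $H$ and $H'$ are trees on $[n]$, the tensor $T\in\cV_H$ is generic, and $Q\in O(n)$ satisfies
\begin{equation}\label{eq:trees}
\pi(Q^T\bullet\cV_{H'})\subseteq\im L_T,
\end{equation}
where $\pi$ and $L$ refer to $H$. An edge $bc$ is \emph{dominating} if $N[b]\cup N[c]=[n]$.

\begin{lem}\label{lem:large}
If $n\ge5$ and $j$ is not a leaf of $H'$, then $q_j$ is a coordinate vector up to sign.
\end{lem}
\begin{proof}
We first show that $\Xi(L_T)$ is finite. Split a skew-symmetric matrix into its part $R$ on non-edges of $H$ and its part $\xi$ on edges. Since $\pi(\xi\cdot D)=0$, we have
$$L_{D+\varepsilon E}(R+\xi/\varepsilon)=L(R+\xi)+\varepsilon\,\pi(R\cdot E),\qquad\text{where }L(R+\xi)=\pi(R\cdot D+\xi\cdot E).$$
By openness, it suffices to prove that $\Xi(L)$ is finite. Put $z=L(R+\xi)$. For a non-edge $ab$, we have $z_{abb}=R_{ab}-2\xi_{ac}+2\xi_{bc}$ if $a,b$ have a common neighbor $c$, and $z_{abb}=R_{ab}$ otherwise. In both cases $z_{aab}=-z_{abb}$. Furthermore,
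\begin{align*}
z_{fab}&=\xi_{bc}&&\text{if }f,a,c,b\text{ form a path in this order},\\
z_{fab}&=\xi_{fc}+\xi_{ac}+\xi_{bc}&&\text{if }f,a,b\text{ are distinct neighbors of }c.
\end{align*}

The map $L$ is injective. Indeed, if $z=0$, the first formula gives $\xi=0$ on every edge that is not dominating. If $H$ is a star, it has at least four leaves, and the second formula gives $\xi=0$. Otherwise there is at most one dominating edge. Such an edge has an endpoint of degree at least three, and the second formula again gives $\xi=0$. Then $R=0$ as well.

Now suppose that $z\in\cZ_H$, and write $z$ as a limit of $\pi(u^{\otimes3})$. Call a non-edge $ab$ \emph{active} if $z_{abb}\neq0$. In that case $u_a/u_b\to-1$, so both $u_a^6$ and $u_b^6$ tend to $z_{abb}^2$. Two disjoint active non-edges are joined by a third non-edge, since $H$ has no $4$-cycle. The third is also active, because the moduli of its two coordinates have positive limits. Hence $z_{abb}^2$ has the same value on all active non-edges. Every disconnected triple contains a vertex $b$ adjacent to neither of the other two vertices $a,f$, and then $z_{fab}^2=z_{aab}z_{ffb}$. So all non-zero coordinates of $z$ have the same fourth power. There are finitely many such $z$ up to scale, and thus $\Xi(L)$ is finite.

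Let $ij$ be an edge of $H'$, and let $\Pi$ be the plane spanned by $q_i,q_j$. By \eqref{eq:trees}, the polynomial map $u\mapsto\pi(u^{\otimes3})$ sends $\Pi$ into finitely many lines, and hence into one line. Let $S$ be the support of a generic vector in $\Pi$. For non-adjacent $a,b\in S$, the functions $u_a^2u_b$ and $u_au_b^2$ are proportional on $\Pi$, and so are $u_a$ and $u_b$. As $\dim\Pi=2$, the complement of $H[S]$ is disconnected. The forest $H[S]$ is therefore a star, say with center $c$, and the other coordinates are proportional on $\Pi$. We obtain
$$e_c\in\Pi\subseteq\RR^{N[c]}.$$

A second edge $jk$ of $H'$ gives a plane $\Pi'$ and a vertex $c'$ in the same way. If $c=c'$, then $e_c\in\Pi\cap\Pi'=\RR q_j$. Otherwise $0=\langle e_c,e_{c'}\rangle=(q_j)_c(q_j)_{c'}$. The vector $q_j$ is supported on $N[c]\cap N[c']$, which is either $\{c,c'\}$ or a single vertex. In both cases $q_j$ has only one non-zero entry.
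\end{proof}

\begin{lem}\label{lem:small}
Let $n=4$. If $H$ is a path, then so is $H'$. If $H$ and $H'$ are isomorphic and $j$ is not a leaf of $H'$, then $q_j$ is a coordinate vector up to sign.
\end{lem}
\begin{proof}
To each linear relation $\sum_wF_wz_w=0$ on $\im L_T$, associate the cubic $F=\sum_wF_wx^w$. By \eqref{eq:trees} and polarization,
\begin{equation}\label{eq:apolar}
\partial_{q_j}\partial_{q_k}\partial_{q_l}F=0\quad\text{whenever }\{j,k,l\}\text{ is connected in }H'.
\end{equation}
The space of these cubics varies algebraically on the open set of tensors for which $L_T$ is injective.

Let $H$ be the path $1,2,3,4$. Consider the symmetric complex matrices $B$ with $\sum_{a,b} B_{ab}\partial_a\partial_bF=0$ for all associated cubics $F$. The entry $B_{23}$ does not occur in these equations. We claim that if the principal minor of $B$ on $\{1,2,4\}$ vanishes, then so do all entries other than $B_{23}=B_{32}$. This asserts that a projective set is empty, so it suffices to check one tensor with $L_T$ injective. Take $T_{112}=T_{123}=T_{234}=T_{344}=1$ and all other entries zero. Then
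\begin{align*}
z_{113}&=2X_{12}-X_{23},&z_{133}&=-2X_{23},&z_{114}&=X_{42},&z_{124}&=X_{13}-X_{14}+X_{43},\\
z_{244}&=2X_{43}+X_{23},&z_{224}&=2X_{23},&z_{144}&=X_{13},&z_{134}&=X_{12}+X_{14}+X_{42}.
\end{align*}
This map is injective, and its relations are spanned by
$$F_1=x_1x_3^2+x_2^2x_4,\qquad F_2=x_1^2x_3+x_2x_4^2+2x_1x_4(x_1+x_4-x_2-x_3).$$
The first cubic forces $B_{13}=B_{22}=B_{24}=B_{33}=0$. The second then forces $B_{11}=B_{44}=2B_{14}$ and $B_{12}=B_{34}=4B_{14}$. The minor equals $-32B_{14}^3$, which proves the claim.

If $jk$ is a dominating edge of $H'$, then by \eqref{eq:apolar} the claim applies to the rank two matrix $q_jq_k^T+q_kq_j^T$. So $\langle q_j,x\rangle\langle q_k,x\rangle$ is a multiple of $x_2x_3$, and $q_j,q_k$ are $e_2,e_3$ up to order and signs. A star has three dominating edges, so $H'$ must be a path, and $j,k$ are its inner vertices.

Finally, let both trees be stars, and let $H$ have center $4$. Take $T_{aaa}=T_{ab4}=1$ for distinct $a,b\le3$, and all other entries zero. Then $z_{abb}=X_{ab}+2X_{b4}$ and $z_{123}=X_{14}+X_{24}+X_{34}$. This map is injective, and its relations are spanned by
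$$F=\sum_{a,b\le3,\ a\ne b}x_ax_b^2-4x_1x_2x_3.$$
The coefficients of the squares show that $\partial_1F,\partial_2F,\partial_3F$ are linearly independent. The same then holds for generic $T$, while always $\partial_4F=0$. For the center $j$ of $H'$, condition \eqref{eq:apolar} gives $\partial_{q_j}F=0$. Thus $q_j=\pm e_4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
A forest $G$ has $\nu(G)\le1$, so Theorem \ref{thm:main} covers $r\ge5$. The tree on three vertices is $K_3^-$, so Proposition \ref{prop:sharp} gives the exceptions. Assume now that no component has exactly three vertices.

Let $r=4$. Take $T$ as in Lemma \ref{lem:four}, with value one on every connected support of size four, and suppose that $L_T(X)\in\cZ_G$. Any edge whose endpoints are not twins lies in a subtree on four vertices. Label this subtree $\{a,c,b,f\}$ so that the edge is $ac$ and $c$ is not a leaf of the subtree. Then $\{a,b,f\}$ is disconnected. Since $G$ has no cycles, $c$ is the only vertex whose addition connects it. Equation \eqref{eq:four} thus reads $X_{ac}=0$. Hence $X=0$, and Lemma \ref{lem:crit} applies.

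Let $r=3$, let $T$ be generic and let $Q\in\cG_T(\cV_G)$. By Lemma \ref{lem:center}, the rows indexed by any component span the coordinate subspace of a union of components. Counting components shows that $Q$ matches components. For a matched pair $J,I$, inclusion \eqref{eq:local} is \eqref{eq:trees} with $H=G[I]$ and $H'=G[J]$. By Lemma \ref{lem:small}, the matching permutes the four-vertex paths among themselves, and hence also the four-vertex stars.

Suppose that $|I|\ge4$. By Lemmas \ref{lem:large} and \ref{lem:small}, the rows indexed by non-leaves of $G[J]$ are coordinate vectors up to sign. The rows indexed by its leaves therefore span a coordinate subspace $\RR^S$. These leaves are pairwise non-adjacent, so $T_S$ is diagonal in this basis. Since $T_S$ is generic in $\cV_{G[S]}$, Lemma \ref{lem:center} shows that these rows are also coordinate vectors up to sign. Thus $Q_{JI}$ is a signed permutation. The underlying bijection $I\to J$ sends edges to edges, because $T_{abb}\ne0$ on edges. So it is an isomorphism of trees.

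Components with at most two vertices are cliques. We conclude that $Q^T\cC_G\subseteq\cC_G$, and Lemma \ref{lem:group} finishes the proof.
\end{proof}

\section{Identifiability of the Mixing Matrix}\label{sec:stat}

In this section we translate the results back to the model $\yy=A\sss$. All random vectors are assumed to have finite moments of order $r$.

\begin{thm}\label{thm:stat}
Let $\sss,\sss'$ be white and let $A,A'$ be invertible. Suppose that $A\sss$ and $A'\sss'$ have the same covariance and the same cumulant tensor of order $r\ge3$.
\begin{enumerate}
\item Suppose that both source vectors have independence induced by $G$ and that $\kappa_r(\sss)$ is generic in $\cV_G$. If $r\ge2\nu(G)+3$, or more generally if $G$ is $r$-identifiable, then $A^{-1}A'\in\cP_GO$.
\item Suppose that both source vectors have pairwise mean independent blocks for the partition $\II$, and that $\kappa_r(\sss)$ is generic in a linear space between $\cV_\II$ and $\cM_\II$. Then $A^{-1}A'\in\cP_mO(k_1,\dots,k_m)$.
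\end{enumerate}
\end{thm}
\begin{proof}
We use the reduction from \cite{MZ}. Equality of the covariances makes $Q=(A')^{-1}A$ orthogonal, and multilinearity gives $Q\bullet\kappa_r(\sss)=\kappa_r(\sss')$. The right side lies in $\cV_G$ in the first case and in $\cM_\II$ in the second. Now apply Theorem \ref{thm:main} (or the definition of $r$-identifiability) and Theorem \ref{thm:mean}.
\end{proof}

It remains to check that the tensors we have used occur as cumulants.

\begin{prop}
Every sufficiently small $T\in\cV_G$ is the order $r$ cumulant of a white vector with independence induced by $G$. The same holds for $\cM_\II$ and pairwise mean independent blocks.
\end{prop}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\RR$. Choose bounded functions $g_1,\dots,g_r$ with $\int x^jg_k\,d\gamma=\delta_{jk}$ for $0\le j\le r$. Let $w$ be a multi-index whose entry is free, with support $S$ and multiplicities $w_a$. For small $t_w$, consider the density
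$$1+t_w\prod_{a\in S}g_{w_a}(x_a)$$
with respect to $\gamma^{\otimes d}$. It changes exactly one moment of order at most $r$, namely the one indexed by $w$. The resulting vector is therefore white, and its order $r$ cumulant has entry $t_w$ at $w$ and zeros elsewhere.

In the graph case, let $I,J$ be disjoint with no edge between them. The marginal on $I\cup J$ is standard Gaussian unless $S\subseteq I\cup J$. In that event the connected set $S$ lies in $I$ or in $J$, so the marginal still factors. In the partition case, let $a\notin I_j$. The expectation of $x_a$ times a bounded function of $x_{I_j}$ vanishes unless $w_a=1$ and $S\subseteq I_j\cup\{a\}$, and such entries are not free in $\cM_\II$.

Both kinds of independence are preserved by sums of independent vectors. Add independent vectors of this form, one for each of the $N$ free entries, and divide by $\sqrt N$. The choice $t_w=N^{r/2}T_w$ gives the cumulant $T$.
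\end{proof}

The set $\cG_T(\cV)$ does not change when $T$ is rescaled. So the genericity assumptions in Theorem \ref{thm:stat} are met by actual sources. Likewise, Proposition \ref{prop:sharp} yields inequivalent mixing matrices that the covariance and the order $r$ cumulant cannot distinguish.

\end{document}
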